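\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathcal{T}_Y}
\newcommand{\Ax}{\textup{(Ax)}}
\newcommand{\Cut}{\textup{(Cut)}}
\newcommand{\Shf}{\textup{(Shf)}}
\newcommand{\ENT}{L_\mathrm{ENT}}

\begin{document}

\title{Short proofs for the logic of\\ temporal attribute implications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Triska and Vychodil proved that an axiom scheme, a cut rule, and a rule
  of time shifts completely axiomatize implications between finitely many
  attributes observed in integer time. We give a short proof of this
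  theorem for arbitrary, possibly infinite, theories. It uses no derived
  rules and no lemma relating closures to provability, and it produces
  derivations in a normal form. We also give direct proofs of their
  complexity bounds. For finite theories with time points written in
  binary, entailment is NP-hard and lies in EXPSPACE. If all the formulas
  are predictive, it is decidable in pseudo-linear time on a random access
  machine.
\end{abstract}

\section{Introduction}

If-then rules between sets of attributes are known as functional
dependencies in databases~\cite{Arm,Mai}, as attribute implications in
formal concept analysis~\cite{GW}, and as definite clauses in logic
programming~\cite{EK}. Triska and Vychodil~\cite{TV} extended such rules
to data which change in discrete time. Their formulas have the form
\begin{align*}
  \bigl\{y_1^{i_1},\ldots,y_m^{i_m}\bigr\} \Rightarrow
  \bigl\{z_1^{j_1},\ldots,z_n^{j_n}\bigr\},
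\end{align*}
where the superscripts are integer offsets from the current moment, and a
formula is required to hold at every moment. For instance,
$\{x^0,y^1\} \Rightarrow \{x^2\}$ says that whenever $x$ is immediately
followed by $y$, the attribute $x$ is present again one step later.

The main theorem of~\cite{TV} states that a formula follows semantically
from a theory if and only if it can be derived by three rules, \Ax, \Cut,
and \Shf. The same paper bounds the complexity of deciding entailment. All
these results are due to Triska and Vychodil, and our contribution is
confined to the proofs.

First, we prove the completeness theorem. The usual way to derive
$A \Rightarrow B$ is to keep $A$ fixed and to collect its consequences on
the right. One must then show that consequences can be joined, split, and
composed inside the calculus. We keep $B$ fixed instead. We enlarge $A$ by
applying the rules of the theory one at a time until it contains $B$. At
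that point the implication is an axiom, and each enlargement is undone by
a single cut. Second, we read a normal form of derivations off this
argument. Third, we prove the complexity bounds for finite theories. In
particular, we obtain the EXPSPACE bound from walks in a finite graph,
without using any theorem about temporal logic.

Section~\ref{sec:related} compares the proofs with earlier ones, and
Section~\ref{sec:prelim} collects background facts. The semantics is
recalled in Section~\ref{sec:sem}. Completeness is proved in
Section~\ref{sec:compl} and the complexity bounds in
Section~\ref{sec:comput}. Section~\ref{sec:concl} sums up.

\section{Related Work}\label{sec:related}

The standard completeness proof for implications comes from the theory of
functional dependencies~\cite{Arm,Mai}. In its shortest form, it takes the
set of all attributes provable from $A$ as a countermodel. It rests on a
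\emph{closure lemma}: a finite set $C$ is included in this set iff
$A \Rightarrow C$ is provable. The lemma needs the derived rules of
additivity and projectivity, and transitivity then shows that the set is a
model. In~\cite[Section~5]{TV}, the closure is built in stages, and the
lemma is proved by induction on the stages in one direction and by
soundness in the other. Normal forms are obtained there by a separate
argument which permutes the deduction rules. Our proof needs neither the
lemma, nor the derived rules, nor the permutations.

Later work has placed the logic in more general settings.
Vychodil~\cite[Section~4.1]{Vy} formulates the three rules in algebraic
lattices, with isotone Galois connections in place of time shifts, and
studies the resulting syntactic closures. Cordero, Enciso, Mora, and
Vychodil~\cite{CEMV} give a complete simplification logic for rules
parameterized in this way. We stay with the original calculus.

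The ideas behind our argument are classical. Building a model by forward
chaining goes back at least to van Emden and Kowalski~\cite{EK}. Using the
formulas of a theory as rules which act on the left of a sequent is the
method of Negri and von Plato~\cite{NP}. The closest argument we know of
is the completeness proof for forward reasoning in coherent logic, see
Bezem and Coquand~\cite{BC}, where a set of facts grows while the goal
stays fixed. Our observation is that one such step is literally an
instance of the rule \Cut\ of~\cite{TV}, so that no translation between
calculi is needed.

The EXPSPACE bound is obtained in~\cite{TV} by translating the formulas
into linear temporal logic over $\Z$ and invoking the PSPACE bound for
that logic~\cite{Re}. Related bounds are known for clausal fragments of
temporal logic~\cite{AKRZ} and for DatalogMTL over the
integers~\cite{WCKK}. Procedures for temporal logic search for sequences
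of finite states~\cite{SC,AKRZ} and must check that eventualities are
fulfilled. Here there are no eventualities, and two standard devices
suffice: the graph of overlapping blocks from symbolic
dynamics~\cite[Chapter~2]{LM} and the halving recursion of
Savitch~\cite{Sa}. We write both out in full.

\section{Preliminaries}\label{sec:prelim}

If $A_0 \subseteq A_1 \subseteq \cdots$, then each finite subset of
$\bigcup_k A_k$ is included in $A_k$ for all sufficiently large $k$. A
countably infinite set $\{a_1,a_2,\ldots\}$ can be listed so that each
element occurs infinitely often, e.g., as
$a_1;\ a_1,a_2;\ a_1,a_2,a_3;\ \ldots$ The completeness proof needs no
other background.

Two published results are used, both only in Section~\ref{sec:comput}.
\begin{itemize}
\item[(P1)] The \emph{unbounded subset sum problem} is
  NP-complete~\cite[Proposition~A.4.1]{KPP}. It asks, for non-negative
  integers $j_1,\ldots,j_n,z$ written in binary, whether
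  $z = \sum_r c_r j_r$ for some non-negative integers $c_1,\ldots,c_n$.
\item[(P2)] Let $\Gamma$ be a finite set of implications between subsets
  of $\{1,\ldots,p\}$ and let $A \subseteq \{1,\ldots,p\}$. Start with $A$
  and, as long as possible, enlarge the current set by the consequent of
  a member of $\Gamma$ whose antecedent it includes. The algorithm
  \textsc{LinClosure}~\cite{BB,Mai} computes the resulting set in time
  linear in $p$ plus the total size of $\Gamma$, on a unit-cost random
  access machine.
\end{itemize}

\section{Formulas, Models, and Semantic Entailment}\label{sec:sem}

The notions in this section are those of~\cite{TV}. Fix a finite
non-empty set $Y$ of attributes and let
$\T = \{y^i \mid y \in Y,\ i \in \Z\}$. We call $i$ the \emph{time point}
of $y^i$. For $M \subseteq \T$ and $j \in \Z$, write
$M + j = \{y^{i+j} \mid y^i \in M\}$.

\begin{definition}
  A \emph{formula} is an expression $A \Rightarrow B$ with finite,
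  possibly empty, $A,B \subseteq \T$. Its \emph{shifts} are the formulas
  $A+i \Rightarrow B+i$ for $i \in \Z$. A \emph{theory} is any set
  $\Sigma$ of formulas, and $\Sigma^*$ denotes the set of all shifts of
  its members.
\end{definition}

\begin{definition}
  We call $A \Rightarrow B$ \emph{true} in $M \subseteq \T$ if
  $A+i \subseteq M$ implies $B+i \subseteq M$ for every $i \in \Z$. A
  \emph{model} of $\Sigma$ is a set in which all members of $\Sigma$ are
  true. We write $\Sigma \models A \Rightarrow B$ if $A \Rightarrow B$ is
  true in every model of $\Sigma$.
\end{definition}

\begin{remark}\label{rem:sem}
  (a) By definition, $M$ is a model of $\Sigma$ iff $E \subseteq M$
  implies $F \subseteq M$ for every $E \Rightarrow F \in \Sigma^*$.

  (b) A formula and any of its shifts are true in the same sets, because
  for a fixed $j$, the sum $j+i$ runs through $\Z$ as $i$ does.
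\end{remark}

\section{Deduction System and Its Completeness}\label{sec:compl}

We use the calculus of~\cite{TV} without any change.

\begin{definition}
  For finite $A,B,C,D \subseteq \T$, not necessarily disjoint, and
  $i \in \Z$, the \emph{deduction rules} are
  \begin{gather*}
    \frac{}{A \cup B \Rightarrow A}\ \Ax, \qquad
    \frac{A \Rightarrow B \qquad B \cup C \Rightarrow D}
         {A \cup C \Rightarrow D}\ \Cut, \\[1ex]
    \frac{A \Rightarrow B}{A+i \Rightarrow B+i}\ \Shf.
  \end{gather*}
  A \emph{proof by $\Sigma$} is a finite sequence of formulas, each of
  which belongs to $\Sigma$ or is inferred from earlier ones by a rule. We
  write $\Sigma \vdash A \Rightarrow B$ if some proof by $\Sigma$ ends
  with $A \Rightarrow B$.
\end{definition}

\begin{theorem}[soundness]\label{th:sound}
  If $\Sigma \vdash A \Rightarrow B$, then
  $\Sigma \models A \Rightarrow B$.
\end{theorem}
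\begin{proof}
  It suffices to check that each rule preserves truth in a fixed set $M$.
  For \Ax\ this is immediate, and for \Shf\ it is Remark~\ref{rem:sem}(b).
  For \Cut, let $(A \cup C)+i \subseteq M$. The first premise gives
  $B+i \subseteq M$, hence $(B \cup C)+i \subseteq M$, and the second
  premise gives $D+i \subseteq M$.
\end{proof}

We come to the main theorem.

\begin{theorem}[completeness]\label{th:compl}
  For every theory $\Sigma$ and every formula $A \Rightarrow B$, we have
  $\Sigma \vdash A \Rightarrow B$ iff\/
  $\Sigma \models A \Rightarrow B$.
\end{theorem}
\begin{proof}
  One direction is Theorem~\ref{th:sound}. For the other, let
  $\Sigma \models A \Rightarrow B$. There are countably many formulas, so
  we can list them as $E_1 \Rightarrow F_1$, $E_2 \Rightarrow F_2,\ldots$
  with each one occurring infinitely often. Put $A_0 = A$ and
  \begin{align}
    A_k =
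    \begin{cases}
      F_k \cup A_{k-1}, &
      \text{if } E_k \Rightarrow F_k \in \Sigma^*
      \text{ and } E_k \subseteq A_{k-1}, \\
      A_{k-1}, & \text{otherwise.}
    \end{cases}
    \label{eqn:step}
  \end{align}
  Then $M = \bigcup_k A_k$ is a model of $\Sigma$. Indeed, if
  $E \Rightarrow F \in \Sigma^*$ and $E \subseteq M$, then
  $E \subseteq A_{k-1}$ for all large $k$. The formula is listed at one
  such $k$, and so $F \subseteq A_k \subseteq M$. Since $A \subseteq M$,
  the assumption gives $B \subseteq M$, and thus $B \subseteq A_n$ for
  some $n$.

  We now derive $A_k \Rightarrow B$ for $k = n,n-1,\ldots,0$. The formula
  $A_n \Rightarrow B$ is an instance of \Ax. Suppose $A_k \Rightarrow B$
  has been derived and $k \geq 1$. In the second case
  of~\eqref{eqn:step}, this formula already is $A_{k-1} \Rightarrow B$. In
  the first case, \Shf\ gives $E_k \Rightarrow F_k$, and we infer
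  \begin{align}
    \frac{E_k \Rightarrow F_k \qquad F_k \cup A_{k-1} \Rightarrow B}
         {E_k \cup A_{k-1} \Rightarrow B}\ \Cut.
    \label{eqn:cut}
  \end{align}
  The conclusion is $A_{k-1} \Rightarrow B$ because
  $E_k \subseteq A_{k-1}$. The descent ends with $A_0 \Rightarrow B$,
  which is $A \Rightarrow B$.
\end{proof}

The derivations produced in this way have a special shape, which we record
for later use.

\begin{definition}
  A \emph{chain} for $A \Rightarrow B$ in a theory $\Gamma$ is a sequence
  $E_1 \Rightarrow F_1,\ldots,E_n \Rightarrow F_n$ of $n \geq 0$ members
  of $\Gamma$ such that the sets $A_k = A \cup F_1 \cup \cdots \cup F_k$
  satisfy $E_k \subseteq A_{k-1}$ for $k = 1,\ldots,n$ and
  $B \subseteq A_n$.
\end{definition}

\begin{corollary}[normal form]\label{cor:chain}
  A chain of length $n$ for $A \Rightarrow B$ in $\Gamma$ yields a proof
  of $A \Rightarrow B$ by $\Gamma$ with one use of \Ax, $n$ uses of \Cut,
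  and no use of \Shf. Moreover, $\Sigma \vdash A \Rightarrow B$ iff
  there is a chain for $A \Rightarrow B$ in $\Sigma^*$.
\end{corollary}
\begin{proof}
  For the first claim, start with the axiom $A_n \Rightarrow B$ and
  apply~\eqref{eqn:cut} for $k = n,\ldots,1$. This also gives the if-part
  of the second claim, since \Shf\ derives every member of $\Sigma^*$ from
  $\Sigma$. Conversely, if $\Sigma \vdash A \Rightarrow B$, then
  $\Sigma \models A \Rightarrow B$. In the proof of
  Theorem~\ref{th:compl}, the formulas $E_k \Rightarrow F_k$ with
  $k \leq n$ which fall under the first case of~\eqref{eqn:step} then form
  a chain.
\end{proof}

\begin{example}
  Let $\Sigma$ consist of $\{x^0\} \Rightarrow \{y^1\}$ and
  $\{x^0,y^1\} \Rightarrow \{x^2\}$, and let $B = \{y^1,y^3\}$. These two
  formulas, followed by the shift $\{x^2\} \Rightarrow \{y^3\}$ of the
  first one, form a chain for $\{x^0\} \Rightarrow B$. Reading it
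  backwards, we get
  \begin{align*}
    \{x^0,y^1,x^2,y^3\} &\Rightarrow B
    && \text{by \Ax}, \\
    \{x^0,y^1,x^2\} &\Rightarrow B
    && \text{by \Cut\ with } \{x^2\} \Rightarrow \{y^3\}, \\
    \{x^0,y^1\} &\Rightarrow B
    && \text{by \Cut\ with } \{x^0,y^1\} \Rightarrow \{x^2\}, \\
    \{x^0\} &\Rightarrow B
    && \text{by \Cut\ with } \{x^0\} \Rightarrow \{y^1\}.
  \end{align*}
  The two elements of $B$ come from different formulas, yet no step is
  spent on joining them.
\end{example}

\section{Computational Issues}\label{sec:comput}

Let $\ENT$ be the problem of deciding $\Sigma \vdash A \Rightarrow B$ for
a finite theory $\Sigma$ and a formula $A \Rightarrow B$. As in~\cite{TV},
the set $Y$ is fixed and time points are written in binary. We denote the
length of the input by $s$. By Theorem~\ref{th:compl}, we may work with
$\models$ in place of $\vdash$.

The reduction in the next proof is the one from~\cite{TV}. We verify it on
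models, which avoids an analysis of derivations.

\begin{theorem}[lower bound]\label{th:lower}
  $\ENT$ is NP-hard.
\end{theorem}
\begin{proof}
  Given an instance $j_1,\ldots,j_n,z$ of the problem in (P1), let $S$ be
  the set of all sums $\sum_r c_r j_r$ with non-negative integer
  coefficients. Choose $y \in Y$ and let $\Sigma$ consist of the formulas
  $\{y^0\} \Rightarrow \{y^{j_r}\}$ for $r = 1,\ldots,n$. A model of
  $\Sigma$ which contains $y^i$ contains every $y^{i+j_r}$ and, by
  iteration, $y^{i+t}$ for every $t \in S$. On the other hand,
  $\{y^t \mid t \in S\}$ is itself a model and contains $y^0$. Hence
  $\Sigma \models \{y^0\} \Rightarrow \{y^z\}$ iff $z \in S$.
\end{proof}

For the upper bound, we look at a model through a sliding window which is
wide enough to hold each formula of the input.

\begin{theorem}[upper bound]\label{th:upper}
  $\ENT$ is decidable in deterministic space $O(s + |Y|^2m^2)$, where $m$
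  is the least positive integer such that all time points of the input lie
  in $[-m,m]$. In particular, $\ENT$ is decidable in pseudo-polynomial
  space and belongs to EXPSPACE.
\end{theorem}
\begin{proof}
  By Remark~\ref{rem:sem}(b), we may shift every input formula by $m$.
  All antecedents and consequents are then subsets of
  $W = \{y^i \in \T \mid 0 \leq i \leq 2m\}$. Put $N = |W| = |Y|(2m+1)$.
  Consider the directed graph whose vertices are the sets $X \subseteq W$
  such that $E \subseteq X$ implies $F \subseteq X$ for all
  $E \Rightarrow F \in \Sigma$. It has an edge, possibly a loop, from $X$
  to $Z$ whenever
  \begin{align}
    y^{i+1} \in X \text{ iff } y^i \in Z
    \qquad \text{for all } y \in Y \text{ and } 0 \leq i < 2m.
    \label{eqn:edge}
  \end{align}

  For $M \subseteq \T$ and $t \in \Z$, put
  $X_t = \{y^i \in W \mid y^{i+t} \in M\}$. For $C \subseteq W$, we have
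  $C + t \subseteq M$ iff $C \subseteq X_t$. Thus $M$ is a model of
  $\Sigma$ iff all $X_t$ are vertices, and in that case
  $(X_t)_{t \in \Z}$ is a two-way infinite walk. Every two-way infinite
  walk $(X_t)_{t \in \Z}$ arises in this way, namely from
  $M = \{y^t \mid y^0 \in X_t\}$, because by~\eqref{eqn:edge} we have
  $y^i \in X_t$ iff $y^0 \in X_{t+i}$ for $0 \leq i \leq 2m$.
  Therefore, $\Sigma \not\models A \Rightarrow B$ iff some vertex $X$
  with $A \subseteq X$ and $B \nsubseteq X$ lies on a two-way infinite
  walk.

  Let $R_k(X,Z)$ mean that there is a walk with exactly $2^k$ edges from
  $X$ to $Z$. The graph has at most $2^N$ vertices, so a walk with $2^N$
  edges contains a cycle, which can be repeated forever. Consequently,
  $\Sigma \not\models A \Rightarrow B$ iff there are vertices $U,X,V$
  such that
  \begin{align}
    A \subseteq X, \quad B \nsubseteq X, \quad R_N(U,X), \quad R_N(X,V).
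    \label{eqn:test}
  \end{align}

  We try all triples $U,X,V$. The relation $R_0$ is the edge relation, and
  $R_{k+1}(X,Z)$ holds iff $R_k(X,X')$ and $R_k(X',Z)$ for some vertex
  $X'$. We evaluate this recursively, trying each $X'$ in turn and reusing
  space. The recursion has depth $N$ and stores $O(N)$ bits per level.
  Vertices, edges, and the inclusions in~\eqref{eqn:test} can be tested in
  space $O(s+N)$, adding $m$ to the time points as they are read. The total
  space is $O(s+N^2)$. Since $m \leq 2^s$, this is exponential in $s$.
\end{proof}

The last result of~\cite{TV} concerns formulas which never draw
conclusions about the past. For a finite non-empty $C \subseteq \T$, let
$l(C)$ and $u(C)$ be its least and greatest time points.

\begin{definition}
  A formula $E \Rightarrow F$ is \emph{predictive} if $E$ and $F$ are
  non-empty and $u(E) \leq l(F)$. A \emph{predictive theory} is a set of
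  predictive formulas.
\end{definition}

\begin{theorem}[predictive formulas]\label{th:pred}
  Let $\Sigma$ and $A \Rightarrow B$ be predictive. Put $a = l(A)$,
  $b = u(B)$, and
  \begin{align*}
    \Gamma = \{E \Rightarrow F \in \Sigma^* \mid
    a \leq l(E) \text{ and } l(F) \leq b\}.
  \end{align*}
  Then $\Sigma \vdash A \Rightarrow B$ iff $A \Rightarrow B$ has a proof
  by $\Gamma$ which uses only \Ax\ and \Cut. For finite $\Sigma$, this is
  decidable in time $O(s\,(b-a+1))$ on a unit-cost random access machine.
\end{theorem}
\begin{proof}
  Let $\Sigma \vdash A \Rightarrow B$ and take a chain for
  $A \Rightarrow B$ in $\Sigma^*$, using Corollary~\ref{cor:chain}. All
  its time points are at least $a$. This follows by induction on $k$,
  since $E_k \subseteq A_{k-1}$ and $l(E_k) \leq l(F_k)$. Delete the
  members with $l(F_k) > b$. They supply only elements with time points
  greater than $b$. No such element occurs in $B$ or in the antecedent of
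  a remaining member, for which $u(E_k) \leq l(F_k) \leq b$. What remains
  is therefore a chain in $\Gamma$. By Corollary~\ref{cor:chain}, a chain
  in $\Gamma$ yields a proof by $\Gamma$ using only \Ax\ and \Cut. Such a
  proof in turn gives $\Sigma \vdash A \Rightarrow B$ because
  $\Gamma \subseteq \Sigma^*$.

  It remains to decide whether there is a chain in $\Gamma$. Each member
  $E \Rightarrow F$ of $\Gamma$ satisfies $a \leq l(E) \leq b$, so each
  formula of $\Sigma$ has at most $b-a+1$ shifts in $\Gamma$. As above,
  erasing the elements with time points greater than $b$ from the
  consequents does not affect the existence of a chain. We are left with
  implications of total size $O(s\,(b-a+1))$ over the $|Y|(b-a+1)$
  elements with time points in $[a,b]$. A chain exists iff $B$ is
  included in the set computed from $A$ in (P2).
\end{proof}

\begin{remark}
  The formulas in the proof of Theorem~\ref{th:lower} are predictive.
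  Hence, as noted in~\cite{TV}, the predictive case is still NP-hard.
\end{remark}

\section{Conclusion}\label{sec:concl}

The completeness theorem of Triska and Vychodil follows from one
observation: a step of forward chaining, read backwards with the
consequent held fixed, is an instance of \Cut. This makes the closure
lemma and the derived rules unnecessary. It also gives a normal form of
derivations, from which the result on predictive formulas follows by
deleting the steps that reach beyond the goal. For finite theories, the
general complexity bounds follow from looking at models directly, as sets
of sums for the lower bound and as walks in a finite graph for the upper
bound.

\end{document}
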